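# Quantum Multi-Armed and Linear Bandits with Noisy Oracles: When Logarithmic Regret Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Zhang, Li, Zhang and Sun proved that perfect quantum reward oracles reduce the regret of multi-armed and linear bandits to $\mathrm{poly}(\log T)$. We ask what remains when every oracle call is followed by a known noise channel. For $n$ arms with bounded rewards, the minimax regret stays $\Theta(n\log(eT/n))$ even if each output is completely measured with probability $0.99$. The constants do not depend on the size of the sample space. Depolarizing noise of small rate $\gamma$, which also corrupts the reward value, gives $\Theta(n\log(eT/n)+\sqrt{\gamma nT})$, and $\widetilde\Theta(d^{3/2}+d\sqrt{\gamma T})$ for linear bandits. The speedup under bounded variance does not survive decoherence: with a bounded $p$-th moment, the minimax regret is $\Theta(n^{1-1/p}T^{1/p})$ for every $p>1$. Our upper bounds come from a mean estimator that keeps the quadratic speedup of quantum Monte Carlo at a constant noise rate per call.

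## 1 Introduction

Bandit problems model an agent that must collect rewards while it is still learning which choices are good [1]. In a multi-armed bandit (MAB), the learner pulls one of $n$ arms in each of $T$ rounds. Arm $i$ has an unknown mean $\mu(i)$, and the regret is
$$R(T)=\sum_{t=1}^T\Big(\max_i\mu(i)-\mu(i_t)\Big).$$
In a stochastic linear bandit (SLB), the arms are vectors $x$ in a known subset of the unit ball of $\mathbb R^d$. The means are $\mu(x)=x^\top\theta^*$ for an unknown $\theta^*$ with $\|\theta^*\|_2\le1$. For rewards in $[0,1]$, the classical minimax regrets are $\Theta(\sqrt{nT})$ and $\widetilde\Theta(d\sqrt T)$.

Wan et al. [2] let each pull make one call to a unitary
$$\mathcal O:\ |0\rangle\mapsto\sum_{\omega\in\Omega}\sqrt{P(\omega)}\,|\omega\rangle|y(\omega)\rangle \tag{1}$$
or to its inverse. The two registers hold the *outcome* $\omega$ and the *reward* $y(\omega)$. Using quantum Monte Carlo estimation [3], they obtained $\mathrm{poly}(\log T)$ regret under both a *bounded value* and a *bounded variance* assumption. Their bounds do not depend on $|\Omega|$, which is exponential in the number of qubits. Liu, Li and Lui later showed that the minimax regrets for bounded values are $\Theta(n\log(1+T/n))$ for MAB [4] and $\widetilde\Theta(d^{3/2})$ for SLB [5].

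All these theorems assume perfect oracles. Wan et al. also simulated depolarizing noise and saw little effect over $10^5$ rounds. Chen and Cai [6] proposed noise-aware variants and evaluated them by simulation. To our knowledge, no regret bounds had been proved for such noise.

Related results suggest that the speedup is fragile. Constant oracle noise destroys the speedup of Grover search [7, 8]. Amplitude estimation with coherent blocks of $1/\gamma$ queries needs order $\gamma/\epsilon^2$ queries for accuracy $\epsilon$ [9, 10]. Bandit oracles with classical internal randomness give no advantage [11]. On the other hand, some noisy parametric families can be estimated at rate $1/\epsilon$, using probes or codes tailored to the family [12, 13]. In our setting such probes would depend on the unknown, high-dimensional unitary $\mathcal O$.

**Contributions.** Table 1 summarizes our results. A *decohering* oracle has its output measured, or its outcome register scrambled, with a fixed probability $\gamma\in(0,1)$ per call. Section 2 defines the noise models.

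| Model | Reference | Oracle | Assumption | Regret |
|---|---|---|---|---|
| MAB | [2, 4] | perfect | bounded value | $\Theta(n\log(eT/n))$ |
| MAB | Corollary 1 | decohering | bounded value | $\Theta(n\log(eT/n))$ |
| MAB | Theorem 3 | depolarizing | Bernoulli | $\Theta(n\log(eT/n)+\sqrt{\gamma nT})$ |
| MAB | [2] | perfect | bounded variance | $O(n\,\mathrm{poly}(\log T))$ |
| MAB | Theorem 4 | decohering | bounded variance | $\Theta(\sqrt{nT})$ |
| MAB | Theorem 4 | decohering | bounded $p$-th moment | $\Theta(n^{1-1/p}T^{1/p})$ |
| SLB | [5] | perfect | bounded value | $\widetilde\Theta(d^{3/2})$ |
| SLB | Theorem 6 | decohering | bounded value | $\widetilde\Theta(d^{3/2})$ |
| SLB | Theorem 6 | depolarizing | Bernoulli | $\widetilde\Theta(d^{3/2}+d\sqrt{\gamma T})$ |

*Table 1: Minimax expected regret.*

The condition $\gamma<1$ is sharp for scrambling: at $\gamma=1$ the regret for bounded values returns to $\Theta(\sqrt{nT})$ (Theorem 5).

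Technically, the main result is Theorem 1. It estimates a mean with $O(1/\epsilon+\eta/\epsilon^2)$ noisy queries, where $\eta$ is the probability that the noise changes the reward value. All other damage enters only through a multiplicative factor.

The estimator does not iterate the oracle. It first uses noisy calls to manufacture many clean copies of an unknown state $|\phi\rangle$, at constant cost per copy. It then entangles them with copies of $|0\rangle$ and sends each register through the oracle once. In that last call only the reward value has to survive.

Several ingredients are known. We use probabilistic error cancellation [14], interferometric purification of coherent states [15], and twin-Fock interferometry with parity readout [16, 17]. Entangled probes were used for noiseless parallel amplitude estimation in [18], and states from a noisy device were distilled for QRAM in [19]. Our new step combines the first two ingredients so that error cancellation produces *states* rather than expectation values, at a linear rate and with no dependence on the dimension.

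## 2 Preliminaries of Quantum Computation

**Basics.** A *dilation* of a channel is an isometry $V$ such that the channel maps $\rho$ to $\mathrm{tr}_E(V\rho V^\dagger)$, where $E$ is the environment. We write $\|\cdot\|$ for Euclidean and operator norms. Throughout, $n,d\ge2$, and $T\ge n$ for MAB.

**Noisy reward oracle.** An oracle is any unitary satisfying (1). Its reward register has a basis indexed by a known finite set of values. Every call to $\mathcal O$ or $\mathcal O^\dagger$ is followed by a known channel $\mathcal N$ on the two registers. Our upper bounds use two parameters of $\mathcal N$.

- $\mathcal N$ has *cancellation cost* $\Gamma$ if $\mathcal N^{-1}=a\mathcal A-b\mathcal B$ for channels $\mathcal A,\mathcal B$ and numbers $a,b\ge0$ with $a+b=\Gamma$.
- Let $E_y=I\otimes|y\rangle\langle y|$. Then $\mathcal N$ has *reward error* $\eta$ if $\mathcal N^\dagger(E_{y'})=\sum_y\Lambda_{y'y}E_y$ for a column-stochastic matrix $\Lambda$ with $\Lambda_{yy}\ge1-\eta$ for all $y$.

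If $\mathcal N=(1-\gamma)\mathrm{id}+\gamma\mathcal D$ for an idempotent channel $\mathcal D$, then $\mathcal N^{-1}=(\mathrm{id}-\gamma\mathcal D)/(1-\gamma)$. In that case $\Gamma=(1+\gamma)/(1-\gamma)$. We consider two groups of examples.

- **Decoherence.** For *dephasing*, $\mathcal D$ measures both registers in the standard basis. For *scrambling*, $\mathcal D$ replaces the outcome register by the maximally mixed state. Both have $\eta=0$. Here minimax regret is taken in the worst case over the sizes of the registers.
- **Depolarizing noise.** The oracle has $q\ge2$ qubits, one of which holds a Bernoulli reward. *Global* noise replaces all qubits by the maximally mixed state with probability $\gamma\le1/3$. *Local* noise does this to each qubit independently with probability $\gamma\le1/q$. Cancellation costs multiply under tensor products, so both have $\Gamma=O(1)$ and $\eta=\gamma/2$.

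**Remark 1.** The learner's own gates and memory are perfect, and we count only oracle calls. The lower bounds therefore also cover noisy learners. The upper bounds describe a fault-tolerant learner facing an oracle that acts on unencoded registers.

**Tools for lower bounds.** The following results persist under noise, because a noiseless learner can add idle qubits and apply $\mathcal N$ itself.

**Lemma 1** ([4, Theorem 3.1], [5, Theorem 3.1]). *With perfect Bernoulli oracles, every MAB policy has worst-case expected regret $\Omega(n\log(1+T/n))$. For a suitable action set, every SLB policy has worst-case expected regret $\Omega(d^{3/2}\log(1+T/d^{3/2}))$.*

The next bound is standard in quantum metrology; see [20, 21].

**Lemma 2.** *Suppose two channels have dilations $V,W$ with $\|I-V^\dagger W\|\le\kappa$. Then the outputs of any $N$-query algorithm on the two channels are within total variation distance $\sqrt{2N\kappa}$. The same holds if each query chooses among several such pairs.*

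*Proof.* Purify the algorithm and keep all environments. A query changes the inner product of the two global states from $\langle\Psi|\Psi'\rangle$ to $\langle\Psi|V^\dagger W|\Psi'\rangle$, and all other operations preserve it. The final inner product has modulus at least $1-N\kappa$, which gives the bound. A choice among pairs corresponds to their direct sum. ∎

## 3 Quantum Monte Carlo with a Noisy Oracle

In this section we fix one arm, with rewards in $[0,1]$ and mean $\mu$, and prove the following.

**Theorem 1.** *Let $\mathcal N$ have cancellation cost $\Gamma$ and reward error $\eta\le1/3$. For $\epsilon,\delta\in(0,1/2]$, one can estimate $\mu$ within $\epsilon$, with probability at least $1-\delta$, using*
$$O\Big(\Gamma^4\Big(\frac1\epsilon+\frac\eta{\epsilon^2}\Big)\log\frac1\delta\Big)$$
*noisy queries. The hidden constant is universal.*

Add one ancilla qubit, and let $|0\rangle$ now include it. For an offset $c\in[-1,1]$, define
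$$t_y=\frac{y-c}4,\qquad S_y=t_y\sigma_z+\sqrt{1-t_y^2}\,\sigma_x,\qquad S=\sum_yE_y\otimes S_y,\qquad F=\mathcal O^\dagger S\mathcal O.$$
The operator $F$ is Hermitian and $F^2=I$. Put $z=\langle0|F|0\rangle=(\mu-c)/4$ and $s=\sqrt{1-z^2}$. Since $|z|\le1/2$, there is a unit vector $|\phi\rangle\perp|0\rangle$ with
$$F|0\rangle=z|0\rangle+s|\phi\rangle,\qquad F|\phi\rangle=s|0\rangle-z|\phi\rangle. \tag{2}$$

The learner does not know $|\phi\rangle$. To prepare it, we use the following linear function of a state $\rho$:
$$m(\rho)=(I-|0\rangle\langle0|)\,\rho\,|0\rangle.$$

**Lemma 3.** *Two noisy queries prepare a mixed state $\rho$ with $m(\rho)=\frac{s}{2\Gamma^2}|\phi\rangle$.*

*Proof.* Let $Z=2|0\rangle\langle0|-I$, and first suppose there is no noise. Apply $\mathcal O$ to $|0\rangle$, measure $S$, apply $\mathcal O^\dagger$, and apply $Z$ if the measurement gave $-1$. By (2), the two unnormalized output vectors are
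$$\tfrac12\big((1\pm z)|0\rangle+s|\phi\rangle\big).$$
Their mixture $\rho_0$ has $m(\rho_0)=\frac s2|\phi\rangle$.

With noise, follow each of the two calls by $\mathcal A$ with probability $a/\Gamma$, and by $\mathcal B$ otherwise. Give the run the sign $-1$ if $\mathcal B$ was used exactly once, and $+1$ otherwise. Since $(a\mathcal A-b\mathcal B)\circ\mathcal N=\mathrm{id}$, the signed average of the outputs is $\rho_0/\Gamma^2$.

Finally, apply $Z$ once more when the sign is $-1$, and discard all classical records. The claim follows because $m(Z\sigma Z)=-m(\sigma)$ for every $\sigma$. ∎

The state $\rho$ may be highly mixed, and $|\phi\rangle$ need not be one of its eigenvectors. The next lemma extracts $|\phi\rangle$ nonetheless.

**Lemma 4.** *Let $K\ge1$ be an integer and $0<\beta\le1$. There is a channel that takes $M=O(K/\beta^2)$ copies of any state $\rho$ with $\|m(\rho)\|\ge\beta$, and outputs a state within trace distance $1/10$ of $\big(m(\rho)/\|m(\rho)\|\big)^{\otimes K}$.*

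*Proof.* Choose an orthonormal basis $\{|l\rangle\}$ of $|0\rangle^\perp$, and put $m_l=\langle l|m(\rho)\rangle$. Embed each copy in the bosonic Fock space over $|0\rangle^\perp$. Here $|0\rangle$ is the vacuum and $|l\rangle$ is one particle in mode $l$. The annihilation operators $a_{i,l}$ of copy $i$ satisfy
$$\langle a_{i,l}\rangle=m_l,\qquad\sum_l\langle a_{i,l}^\dagger a_{i,l}\rangle\le1.$$

Add a copy $0$ in the vacuum, and let $\tau=1/400$. Mix the $M+1$ copies by a passive interferometer, acting in the same way for every $l$, whose first output is
$$b_l=\sqrt{1-\tau}\,a_{0,l}+\sqrt{\tau/M}\sum_{i=1}^Ma_{i,l}.$$
This is possible because the coefficients form a unit vector. The interferometer conserves the number of particles, which is at most $M$, so it acts on a finite-dimensional space.

Let $v=\sqrt{\tau M}\,m(\rho)$. Each $b_l-v_l$ is a sum of centered operators on independent systems. All cross terms therefore vanish, and
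$$\sum_l\big\langle(b_l-v_l)^\dagger(b_l-v_l)\big\rangle=\frac\tau M\sum_{i=1}^M\sum_l\big(\langle a_{i,l}^\dagger a_{i,l}\rangle-|m_l|^2\big)\le\tau.$$
The operator on the left is a displaced total number operator. Its eigenvalues are $0,1,2,\dots$, and its kernel is spanned by the coherent state
$$|\mathrm{coh}(v)\rangle=e^{-\|v\|^2/2}\sum_{k\ge0}\frac{v^{\otimes k}}{\sqrt{k!}}.$$
Hence the first output has weight at least $1-\tau$ on this state, and lies within trace distance $\sqrt\tau=1/20$ of it.

Measure the total number $k$ of particles in the first output. If $k\ge K$, view the $k$-particle space as the symmetric subspace of $k$ registers and keep $K$ of them. Otherwise output a fixed state.

On $|\mathrm{coh}(v)\rangle$, the number $k$ is Poisson with mean $\|v\|^2$, and the remaining state is exactly $(v/\|v\|)^{\otimes k}$. Take $M=\lceil100K/(\tau\beta^2)\rceil$. Then $\|v\|^2\ge100K$, and Chebyshev's inequality gives $\Pr[k<K]\le1/20$. ∎

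Next we turn $j$ copies of $|\phi\rangle$ into a signal that resolves $z$ at scale $1/j$. Let $P_j$ be the Legendre polynomial of degree $j$, and read $1/\eta$ as $\infty$ when $\eta=0$.

**Lemma 5.** *Let $1\le j\le1/\eta$. From $|\phi\rangle^{\otimes j}$ and $2j$ noisy queries, one can produce a random variable $X$ with $|X|\le e^8$ and $\mathbb E X=P_j(1-2z^2)$.*

*Proof.* Prepare the uniform superposition of all strings $u\in\{0,1\}^{2j}$ of weight $j$. Controlled on $u$, place the copies of $|\phi\rangle$ at the positions of the ones, and $|0\rangle$ elsewhere. Erase $u$ by flipping $u_i$ whenever register $i$ is orthogonal to $|0\rangle$. The result $|D_j\rangle$ is the symmetric state with $j$ registers in $|0\rangle$ and $j$ in $|\phi\rangle$.

We measure each register as follows. Call the noisy $\mathcal O$ and read the reward $y'$. Draw $y''$ with probability proportional to $|(\Lambda^{-1})_{y''y'}|$, and measure $S_{y''}$ on the ancilla. Multiply the result by the sign of that entry and by the $\ell_1$ norm of column $y'$ of $\Lambda^{-1}$. The expectation of this value is given by the observable
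$$\sum_{y',y''}(\Lambda^{-1})_{y''y'}\,\mathcal O^\dagger\mathcal N^\dagger(E_{y'})\mathcal O\otimes S_{y''}=\sum_y\mathcal O^\dagger E_y\mathcal O\otimes S_y=F.$$
The columns of $I-\Lambda$ have $\ell_1$ norm at most $2\eta$. So $\Lambda$ is invertible, and each value has modulus at most $(1-2\eta)^{-1}\le e^{4\eta}$.

Let $X$ be the product of the $2j$ values. Then $|X|\le e^8$ and $\mathbb EX=\langle D_j|F^{\otimes2j}|D_j\rangle$. Identify symmetric tensors over $\mathrm{span}\{|0\rangle,|\phi\rangle\}$ with homogeneous polynomials in $x_0,x_1$. By (2), $\mathbb EX$ is the coefficient of $x_0^jx_1^j$ in $(zx_0+sx_1)^j(sx_0-zx_1)^j$. This coefficient is
$$\sum_{k=0}^j\binom jk^2(-z^2)^k(1-z^2)^{j-k}=P_j(1-2z^2).\qquad\blacksquare$$

> **Algorithm 1: Refine$(I)$**, for $I=[\ell,\ell+r]\subseteq[0,1]$
> 1. Set $j=\lfloor\min\{1/r,1/\eta\}\rfloor$, $c=\ell-1/j$ and $B=\lceil C/(jr)^2\rceil$, with $C$ a large constant.
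> 2. Prepare $jB$ copies of $|\phi\rangle$ by Lemma 3 and a single use of Lemma 4, with $\beta=1/(3\Gamma^2)$.
> 3. Apply Lemma 5 to each of the $B$ groups of $j$ copies. Let $\bar X$ be the average.
> 4. Return the $u\in I$ for which $g(u)=P_j(1-(u-c)^2/8)$ is closest to $\bar X$.

*Proof of Theorem 1.* Algorithm 1 uses $O(\Gamma^4jB)=O(\Gamma^4(1/r+\eta/r^2))$ queries. Suppose $\mu\in I$, and let $\lambda=j(j+1)\le2j^2$. We use the standard facts
$$P_j'(1)=\lambda/2,\qquad\max_{[-1,1]}|P_j''|=P_j''(1)\le\lambda^2/8.$$
For $u\in I$ we have $1/j\le u-c\le2/j$, so the argument of $P_j$ is within $1/(2j^2)$ of $1$. There $P_j'\ge\lambda/2-\lambda/8\ge j^2/4$. It follows that $g'\le-j/16$ on $I$.

With exact copies of $|\phi\rangle$, the $B$ samples are independent and bounded, with mean $g(\mu)$. By Chebyshev's inequality, $|\bar X-g(\mu)|\le jr/64$ with probability at least $9/10$, and then $|u-\mu|\le r/4$. Using the output of Lemma 4 instead lowers this probability by at most $1/10$.

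Taking the median of $O(\log(1/\delta'))$ runs therefore gives a subinterval of $I$ of length $r/2$ that contains $\mu$ with probability at least $1-\delta'$. Start from $[0,1]$ and halve $L=\lceil\log_2(1/\epsilon)\rceil$ times, using $\delta'=\delta2^{-(L-l+1)}$ at step $l$. The failure probabilities sum to at most $\delta$. The total cost is
$$O\Big(\Gamma^4\sum_{l=1}^L(2^l+\eta4^l)\big(\log\tfrac1\delta+L-l+1\big)\Big),$$
which is the stated bound. ∎

## 4 Quantum Multi-Armed Bandits

We keep the staged UCB structure of [2]. To avoid extra logarithms, we tune the confidence levels to $T/n$, as in [22, 4].

Suppose the means lie in $[-1,1]$. Suppose also that for every integer $N\ge1$ an estimator uses $N$ rounds and has error at most $\epsilon(N)$ with probability at least $3/4$, where $\epsilon(1)\ge1$. Let $L=\lfloor\log_2(T/n)\rfloor$.

> **Algorithm 2: NoisyQUCB**
> 1. Set $k_i=0$ and $J_i=[-1,1]$ for every arm $i$.
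> 2. In each stage, until $T$ rounds have been used:
>    1. Choose the arm $i$ whose interval $J_i$ has the largest right endpoint.
>    2. Increase $k_i$ by one and reset $J_i=[-1,1]$.
>    3. For $l=1,\dots,\min\{k_i,L\}$, take the median of $C(L-l+|k_i-L|+1)$ fresh estimates with $N=2^l$. Let $x$ be the point of $J_i$ nearest to it, and set $J_i\leftarrow J_i\cap[x-\epsilon(2^l),x+\epsilon(2^l)]$.

**Lemma 6.** *For a large enough constant $C$, Algorithm 2 has expected regret $O(nH)$, where*
$$H=\max_{1\le N\le T/n}N\epsilon(N)\log\frac{eT}{nN}.$$

*Proof.* We may assume $L\ge1$, since otherwise every policy has regret at most $4n$. Let $J_{i,k}$ be the interval of arm $i$ at level $k_i=k$. All estimates are fresh, so these intervals can be sampled in advance. Computing $J_{i,k}$ takes
$$c_k=O\big(2^{\min\{k,L\}}(|k-L|+1)\big)$$
rounds. Its length is at most $w_k=2\epsilon(2^{\min\{k,L\}})$.

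Let $h_{i,k}$ be the distance from $\mu(i)$ to $J_{i,k}$. The $l$-th median fails with probability at most $4^{-(L-l)-|k-L|}$. If it is the first to fail, the preceding interval contains both $\mu(i)$ and $J_{i,k}$. In that case $h_{i,k}\le2\epsilon(2^{l-1})\le4H2^{-l}$. Summing over $l$ gives
$$\mathbb Eh_{i,k}\le8H\,2^{-L}4^{-|k-L|}. \tag{3}$$

Let $h_*=\sum_kh_{i^*,k}$ for a best arm $i^*$. When arm $i$ is chosen at level $k$, its gap satisfies $\Delta_i\le w_k+h_{i,k}+h_*$, and the stage lasts at most $c_{k+1}$ rounds. We divide the stages into three classes.

- If $\Delta_i>2w_k$, then $\Delta_i\le2(h_{i,k}+h_*)$. These stages cost at most $2Th_*+2\sum_{i,k}c_{k+1}h_{i,k}$. By (3), this has expectation $O(nH)$.
- The stages with $\Delta_i\le2w_k$ and $k\ge L$ cost at most $2Tw_L=O(nH)$.
- Among the remaining stages of arm $i$, let $k<L$ be the largest level. They last $O(2^k(L-k+1))$ rounds in total, and $\Delta_i\le2w_k$. They therefore cost $O(H)$ per arm. ∎

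**Theorem 2.** *Let rewards lie in $[0,1]$, and let the noise have cancellation cost $\Gamma$ and reward error $\eta\le1/3$. Then NoisyQUCB satisfies*
$$\mathbb E R(T)=O\big(\Gamma^4n\log(eT/n)+\Gamma^2\sqrt{\eta nT}\big).$$

*Proof.* Theorem 1 gives $\epsilon(N)=O(\Gamma^4/N+\Gamma^2\sqrt{\eta/N})$. Apply Lemma 6, and note that $\sqrt N\log(eT/(nN))=O(\sqrt{T/n})$ for $N\le T/n$. ∎

Together with Lemma 1, this gives the following.

**Corollary 1.** *Under dephasing or scrambling at any fixed rate $\gamma<1$, the minimax regret for rewards in $[0,1]$ is $\Theta(n\log(eT/n))$.*

We now turn to lower bounds. They all use one standard reduction.

**Lemma 7.** *Let $1\le N\le T/n$ be an integer. Consider two distributions over oracles, one supported on oracles of mean $\mu$ and the other on oracles of mean $\mu+\Delta$. Suppose that every algorithm with fewer than $N$ noisy queries has output distributions within total variation distance $1/4$ in the two cases. Then the minimax regret is at least $nN\Delta/72$.*

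*Proof.* Draw all arms independently from the first distribution, and let $t=\lfloor2nN/3\rfloor$. Some arm $i$ is pulled at least $N$ times in the first $t$ rounds with probability at most $2/3$. This event can be decided with $N-1$ queries to arm $i$.

Now draw arm $i$ from the second distribution instead. With probability at least $1/12$, it is pulled fewer than $N$ times in those rounds. The other arms are then pulled at least $t-N+1\ge nN/6$ times, each at cost $\Delta$. ∎

**Theorem 3.** *Under global or local depolarizing noise, the minimax regret is*
$$\Theta\big(n\log(eT/n)+\sqrt{\gamma nT}\big),$$
*with constants independent of $\gamma$ and $q$.*

For local noise, a call suffers some error with probability of order $q\gamma$. Only the error rate of the reward qubit appears in the regret.

*Proof.* By Theorem 2 and Lemma 1, it remains to prove the lower bound $\Omega(\sqrt{\gamma nT})$ for $\gamma>0$. Let $G=\sigma_x\otimes\sigma_y$ act on one outcome qubit and the reward qubit. Then $\mathcal O_\alpha=e^{-i\alpha G}$ is a Bernoulli oracle of mean $\sin^2\alpha$. Let $\Pi_\pm$ be the eigenprojections of $G$, and let $\mathcal D_G(\rho)=(\rho+G\rho G)/2$.

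Both noise models can be written as
$$\mathcal N=(1-w)\mathcal N_1+w\,\mathcal N_2\circ\mathcal D_G,\qquad w=\gamma/8,$$
for some channels $\mathcal N_1,\mathcal N_2$. For global noise, complete depolarization absorbs $\mathcal D_G$. For local noise, the errors $\sigma_x\otimes I$ and $(\sigma_x\otimes I)G=I\otimes\sigma_y$ on the two qubits each have probability at least $\gamma/16$.

Since $\mathcal D_G$ erases the rotation, a noisy query can be simulated from the following channel. With probability $1-w$ it applies $\mathcal O_\alpha$, otherwise it applies $\mathcal D_G$, and it reports which occurred. This channel has the dilation
$$V_\alpha=\sqrt{1-w}\,e^{-i\alpha G}\otimes|0\rangle|0\rangle_E+\sqrt w\sum_\pm e^{\pm i\alpha(1-w)/w}\,\Pi_\pm\otimes|1\rangle|e_\pm\rangle_E,$$
where the three environment states are orthonormal. For $u=\alpha'-\alpha$,
$$V_\alpha^\dagger V_{\alpha'}=(1-w)e^{-iuG}+we^{iuG(1-w)/w}.$$
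The linear terms cancel, so $\|I-V_\alpha^\dagger V_{\alpha'}\|\le u^2/(2w)$. Inverse queries only change the signs of the angles. If the two means lie in $[1/4,3/4]$ and differ by $\Delta$, then $u^2\le4\Delta^2/3$. Thus Lemma 2 applies with
$$\kappa=\Delta^2/w. \tag{4}$$
Finally, apply Lemma 7 with $\mu=1/2$, $N=\lfloor T/n\rfloor$ and $\Delta=\sqrt{w/(32N)}$. ∎

With perfect oracles, the bounds of [2] for bounded values and for bounded variance differ only by logarithms. Decoherence separates the two assumptions, because it prevents the amplification of rare outcomes.

**Theorem 4.** *Fix $p>1$ and assume $\mathbb E|y|^p\le1$ for every arm. Under dephasing or scrambling at rate $\gamma\in(0,1)$, the minimax regret is*
$$\Omega\big((\gamma n)^{1-1/p}T^{1/p}\big)\quad\text{and}\quad O_p\big((1-\gamma)^{-4}n^{1-1/p}T^{1/p}\big).$$
*In particular, for fixed $\gamma$, means in $[0,1]$ and variances at most $1$, it is $\Theta(\sqrt{nT})$.*

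Classically, the rate $n^{1-1/p}T^{1/p}$ holds for $p\le2$ [23] and stops improving at $p=2$. With a decohering oracle it continues for all $p$.

Some dependence on $\Gamma$ in Theorem 2 is necessary.

**Theorem 5.** *Under scrambling at rate $\gamma\le1$, the minimax regret for Bernoulli rewards is $\Omega\big(\min\{\sqrt{nT},\,n/\sqrt{1-\gamma}\}\big)$.*

Theorems 4 and 5 are proved in Appendices A and B.

## 5 Quantum Stochastic Linear Bandits

For SLB we insert Theorem 1 into phased elimination with small experimental designs [24, 4].

**Lemma 8** ([25], in the form stated in [5]). *Every finite set $A\subset\mathbb R^d$ with nonzero span has a distribution $\pi$, supported on $O(d)$ of its points, with the following property. The matrix $\Sigma=\sum_a\pi(a)aa^\top$ has range $\mathrm{span}(A)$, and $x^\top\Sigma^+x\le C_0d$ for all $x\in A$, where $C_0\ge1$ is universal.*

**Theorem 6.** *Under the assumptions of Theorem 2, there is an SLB algorithm with*
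$$\mathbb ER(T)=\widetilde O\big(\Gamma^4d^{3/2}+\Gamma^2d\sqrt{\eta T}\big).$$
*For $T\ge d^2$ and the worst action set, the minimax regret is $\widetilde\Theta(d^{3/2})$ under decoherence at a fixed rate $\gamma<1$. It is $\widetilde\Theta(d^{3/2}+d\sqrt{\gamma T})$ under depolarizing noise.*

*Proof.* Replace the action set by a finite $1/T$-net, which costs at most $1$ in regret. In phase $l=1,2,\dots$, let $\epsilon=2^{-l}$ and apply Lemma 8 to the surviving actions. For each support point $a$, use Theorem 1 to obtain an estimate $\hat\mu(a)$ with accuracy $\epsilon/\sqrt{C_0d}$ and $\delta=1/(dT^2)$. Set $\hat\theta=\Sigma^+\sum_a\pi(a)\hat\mu(a)a$.

If all these estimates succeed, every surviving $x$ satisfies
$$|x^\top(\hat\theta-\theta^*)|\le\frac\epsilon{\sqrt{C_0d}}\sum_a\pi(a)|x^\top\Sigma^+a|\le\frac\epsilon{\sqrt{C_0d}}\sqrt{x^\top\Sigma^+x}\le\epsilon.$$
Discard the actions whose predicted mean is more than $2\epsilon$ below the largest. If only one action remains, play it until the end. A best action always survives, and every action played in phase $l$ has gap at most $8\epsilon$.

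Pad the phase, if necessary, so that it lasts
$$T_l=\Theta\big(\Gamma^4(d^{3/2}/\epsilon+\eta d^2/\epsilon^2)\log(dT)\big)$$
rounds. Its regret is at most $8\epsilon\min\{T,T_l\}=\widetilde O(\Gamma^4d^{3/2}+\Gamma^2d\sqrt{\eta T})$. There are $O(\log T)$ phases, and failed estimates add $O(1)$ to the expected regret. This proves the upper bound.

Lemma 1 gives the lower bound $\Omega(d^{3/2})$. For the depolarizing term, let $k=d-1$, $w=\gamma/8$ and $\epsilon=\sqrt{w/T}/8$. For $u,\sigma\in\{\pm1\}^k$, take the actions and parameters
$$x_u=(1,u/\sqrt k)/\sqrt2,\qquad\theta_\sigma=\sqrt2\,(1/2,\epsilon\sqrt k\,\sigma).$$
Since $k\epsilon\le1/8$, all these vectors lie in the unit ball, and the means $1/2+\epsilon u^\top\sigma$ lie in $[1/4,3/4]$. Use the oracles from the proof of Theorem 3.

Flipping one coordinate of $\sigma$ changes every mean by $2\epsilon$. By (4) and Lemma 2, it changes the law of the action sequence by at most $\sqrt{8T\epsilon^2/w}<1/2$ in total variation. So for uniformly random $\sigma$, each coordinate of each played $u$ differs from that of $\sigma$ with probability at least $1/4$. Each difference costs $2\epsilon$. The expected regret is therefore at least $k\epsilon T/2=\Omega(d\sqrt{\gamma T})$. ∎

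## 6 Conclusion

Logarithmic regret for bounded rewards survives dephasing or scrambling at every fixed rate below one, uniformly in the size of the oracle. Depolarizing noise adds a square-root term whose coefficient is set by the error rate of the reward. Under the bounded variance assumption, decoherence at a constant rate removes the speedup entirely.

Three questions remain open. First, our estimator needs to know the noise channel, and we do not know how much of this knowledge is necessary. Second, the dependence on $1-\gamma$ in Theorems 2 and 5 is polynomial, but the exponents do not match. Third, for local noise with $q\gamma\gg1$ our overhead is exponential in $q\gamma$, and we have no matching lower bound.

## Appendix A. MAB with bounded variance or bounded moments

Both appendices use the same oracles. For an outcome $x\ne0$ and a reward value $Y$, let $\mathcal O_{x,\alpha}$ be the rotation by $\alpha$ in the plane spanned by $|0,0\rangle$ and $|x,Y\rangle$, and the identity elsewhere. It has the form (1), with mean $Y\sin^2\alpha$. Let $Q_\omega$ project the outcome register onto $|\omega\rangle$. For any fixed unit vector $\Psi$ and uniformly random $x\ne0$,
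$$\mathbb E_x\|Q_x\Psi\|\le(|\Omega|-1)^{-1/2}. \tag{5}$$

*Proof of Theorem 4.* **Upper bound.** Clip the reward to $[-N^{1/p},N^{1/p}]$. This changes the mean by at most $N^{1/p-1}$. The estimator of Section 3 uses the reward value only through $t_y$, so it applies to any known function of the reward with values in $[0,1]$. After rescaling, it gives $\epsilon(N)=O(\Gamma^4N^{1/p-1})$. Lemma 6 then gives the claim.

**Lower bound.** The argument follows the spirit of the noisy search bounds in [7, 8]. Set
$$N=\lfloor T/n\rfloor,\qquad\alpha=\tfrac1{400}\sqrt{\gamma/N},\qquad Y=(\sin\alpha)^{-2/p}.$$
We compare the identity oracle, of mean $0$, with $\mathcal O_{x,\alpha}$ for uniformly random $x\neq 0$. The latter has $p$-th moment $1$ and mean $\Delta=(\sin\alpha)^{2-2/p}$.

Both noise models can be simulated from the channel that measures the outcome register with probability $\gamma$ and reports whether it did so. That channel has the dilation
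$$V=\sqrt{1-\gamma}\,I\otimes|0\rangle|\bot\rangle_E+\sqrt\gamma\sum_\omega Q_\omega\otimes|1\rangle|\omega\rangle_E.$$
Let $V'$ be $V$ without the term $\omega=x$. Then $V^\dagger V'=V'^\dagger V'=I-\gamma Q_x$.

Purify an $N$-query algorithm. Let $\Psi_t$ be its state with the identity oracle just before query $t+1$, or at the end if $t=N$. Let $\Phi_t$ be the component of the corresponding state with $\mathcal O_{x,\alpha}$ in which no environment register holds $x$. Write $U$ for $\mathcal O_{x,\alpha}^{\pm1}$, with the sign controlled by the algorithm, and put $a_t=\|Q_xU\Phi_t\|$. Then
$$\|\Phi_{t+1}\|^2=\|\Phi_t\|^2-\gamma a_t^2.$$
Hence $\sum_ta_t^2\le1/\gamma$, and so $\sum_ta_t\le\sqrt{N/\gamma}$. Moreover,
$$\langle\Psi_{t+1}|\Phi_{t+1}\rangle-\langle\Psi_t|\Phi_t\rangle=\langle\Psi_t|(I-\gamma Q_x-U^\dagger)U|\Phi_t\rangle.$$

The component $Q_x\Psi_t$ contributes at most $3\|Q_x\Psi_t\|$ to the right side in modulus. The rest contributes at most $\alpha^2/2+\alpha a_t$, because
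$$(I-Q_x)(I-U^\dagger)=(1-\cos\alpha)|0,0\rangle\langle0,0|\mp\sin\alpha\,|0,0\rangle\langle x,Y|.$$
Let $\zeta_x=|1-\langle\Psi_N|\Phi_N\rangle|$. The states $\Psi_t$ do not depend on $x$, so (5) gives
$$\mathbb E_x\zeta_x\le\frac{N\alpha^2}2+\alpha\sqrt{N/\gamma}+\frac{3N}{\sqrt{|\Omega|-1}}\le\frac1{128}$$
once $|\Omega|$ is a large enough multiple of $N^2$.

Both $\|\Phi_N-\Psi_N\|^2$ and the omitted weight $1-\|\Phi_N\|^2$ are at most $2\zeta_x$. The two full final states are therefore within distance $2\sqrt{2\zeta_x}$, whose average is at most $1/4$. Lemma 7 gives regret
$$\Omega(nN\Delta)=\Omega\big((\gamma n)^{1-1/p}T^{1/p}\big).$$

For $p=2$, these instances have means in $[0,1]$ and variances at most $1$. Conversely, those two conditions imply $\mathbb Ey^2\le2$, so the upper bound applies after rescaling. ∎

## Appendix B. Scrambling at rates close to one

*Proof of Theorem 5.* Let
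$$N=\max\Big\{1,\Big\lfloor\min\Big\{\frac Tn,\frac1{16(1-\gamma)}\Big\}\Big\rfloor\Big\}.$$
Take $Y=1$ and uniformly random $x\neq 0$. We compare the angles $\alpha=\pi/4$ and $\alpha'=\pi/4+1/(16\sqrt N)$, whose means differ by $\Omega(1/\sqrt N)$.

Except with probability at most $1/16$, all $N-1$ queries of a test are scrambled. This event does not depend on the oracle, so we condition on it. Each query then sends the outcome register to the environment, where we may rename $x$ as a new symbol $*$.

On inputs orthogonal to the range of $Q_x$, the resulting dilation agrees with the isometry $W_{\pm\alpha}$ that maps
$$|0,0\rangle\mapsto\cos\alpha\,|0,0\rangle\pm\sin\alpha\,|*,1\rangle$$
and fixes all other basis states. This isometry does not depend on $x$. By the hybrid argument [26] and (5), replacing every query by it changes the output by at most $2N/\sqrt{|\Omega|-1}$ in total variation. For large $|\Omega|$, this is at most $1/16$ for each of the two angles.

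Finally, $\|I-W_{\pm\alpha}^\dagger W_{\pm\alpha'}\|\le(\alpha-\alpha')^2/2$. By Lemma 2, the two idealized experiments are within distance $1/16$. The four errors sum to at most $1/4$, so Lemma 7 gives regret $\Omega(n\sqrt N)$, as claimed. ∎
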